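# Local Supermodularity and the Size of the Gap in the Max CSP Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every finite set of predicates, the maximum constraint satisfaction problem (Max CSP) is either solvable in polynomial time or NP-hard to approximate within some constant factor. We determine how close to 1 this factor can be on a domain of $d$ values, up to a factor $2^{O(d)}$ in its distance from 1.

We construct NP-hard cases, with one binary predicate and $O(d)$ unary predicates, in which a single minimum cut achieves the ratio $1-1/N$, where $N=d^{d/2}2^{-O(d)}$. The same algorithm is exact whenever each variable occurs in fewer than $N$ constraints, counted with multiplicity. Conversely, we show that every case on $d$ values, whatever the number and arities of its predicates, is either tractable or NP-hard to approximate within $1-1/N'$, where $N'=d^{d/2}2^{O(d)}$. This holds even when each variable occurs in at most $N'$ constraints. The converse rests on a local form of supermodularity, which involves only the unary and binary restrictions of the predicates.

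## 1 Introduction

This paper is about how hard the hard cases of Max CSP have to be. An instance of Max CSP($\mathcal F$) applies predicates from a fixed set $\mathcal F$ to tuples of variables, and asks for an assignment that satisfies as many of the resulting constraints as possible.

Over a two-element domain, each such problem is either tractable or APX-complete [5]. Cohen, Cooper, Jeavons and Krokhin [4] recognized the non-trivial tractable Boolean case as supermodularity, and began the classification over larger domains. They gave minimum cut algorithms for generalized 2-monotone predicates, and proved hardness for two families of non-supermodular problems. They conjectured that supermodularity on a lattice accounts for all tractable cases, and proposed studying the approximability of the others.

The qualitative picture has since been completed. Dichotomies were proved for three values [9] and for sets containing all fixed-value constraints [6], and hardness with boundedly many occurrences of each variable was proved for large classes [6, 10]. A tractable case outside the conjecture was found on four values [11]. Finally, Thapper and Živný [17] classified all finite-valued constraint problems. Their hardness proof is a gadget reduction from Max Cut, so each hard case has *some* gap between its best approximation ratio and 1.

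These results do not say how large that gap is. The gadgets of [17] are obtained by duality from linear programs whose size grows with the arities, and direct estimates give bounds exponential in a polynomial in $d^r$, for domain size $d$ and arity $r$. Raghavendra's theorem [15] identifies the best ratio with an integrality gap, by a reduction from Unique Games, but does not estimate its distance from 1. In familiar problems, such as Max $d$-Cut, that distance is about $1/d$.

We show that the smallest possible gap is $d^{-d/2}$, up to a factor $2^{O(d)}$, assuming $\mathbf P\ne\mathbf{NP}$. In the same sense, the number of occurrences per variable needed to make every hard case hard is $d^{d/2}$. Both extremes are reached with predicates of arity at most two, and allowing arbitrary arities does not change them. We know of no earlier superpolynomial lower bound for either the inverse gap or the number of occurrences. Nothing here depends on Unique Games.

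The examples combine the minimum cut algorithm of [4] with the ill-conditioned matrices of Alon and Vũ [1]. Most of the work lies in proving that they are extremal, which requires two new results. The first says that hardness is always witnessed by substituting constants into single constraints and arranging the results along a path. The second says that, after a suitable change of predicates, constants can be simulated at a cost of $2^{O(d)}$, regardless of arity.

Section 2 gives definitions and the results we quote. Section 3 presents the examples. Section 4 introduces local supermodularity and proves that it implies tractability. Section 5 builds a small gadget when local supermodularity fails. Section 6 removes the constants from this gadget and proves the matching bound, and Section 7 discusses what remains open.

## 2 Preliminaries

Let $D$ be a finite set, let $d=|D|$, and let $\mathcal F$ be a finite set of predicates $f:D^r\to\{0,1\}$, of any arities. We write $[k]=\{1,\dots,k\}$.

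**Definition 2.1** An *instance* of Max CSP($\mathcal F$) is a finite collection of constraints $f(\mathbf x)$ with positive integer weights, where $f\in\mathcal F$ and $\mathbf x$ is a tuple of variables, not necessarily distinct. The *value* of an assignment is the total weight of the constraints it satisfies. The *degree* of a variable is the total weight of the constraints containing it. The degree of an instance is the largest degree of its variables.

A constraint of weight $w$ can be replaced by $w$ copies, so hardness for bounded degree is also hardness for unweighted instances with repetitions. We call $\mathcal F$ *tractable* if an optimal assignment can be found in polynomial time.

**Problem 1** *How well can an NP-hard problem* Max CSP($\mathcal F$) *on $d$ values be approximated? Up to what degree can it remain solvable in polynomial time?*

**Definition 2.2** A *fact* of $\mathcal F$ is a pair $(f,\mathbf a)$ with $f(\mathbf a)=1$. Suppose that $\mathcal F'$ consists of a predicate $f'$ on $D'$ for each $f\in\mathcal F$, of the same arity. A map $g:D\to D'$ *breaks* the fact $(f,\mathbf a)$ if $f'(g(\mathbf a))=0$. It is a *homomorphism* if it breaks no fact, and an *endomorphism* if moreover $\mathcal F'=\mathcal F$. The set $\mathcal F$ is a *core* if all its endomorphisms are injective.

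Homomorphisms in both directions carry optimal assignments to optimal assignments, and so preserve tractability. Every $\mathcal F$ has an endomorphism which fixes its image pointwise and whose image induces a core. We call it a *retraction* onto the core of $\mathcal F$. A core may have just one element.

**Definition 2.3** A *pinned instance* is an instance in which the arguments of constraints may be elements of $D$, called *constants*, as well as variables. A *unary* or *binary restriction* of $\mathcal F$ is a function of one or two variables defined by a single such constraint. A function is *expressible* if it is obtained from the value of a pinned instance by maximizing over some of the variables.

For example, $f(x,c,y,x)$ is a binary restriction. We write $U$ for the set of all unary restrictions, regarded as vectors in $\mathbb R^D$.

**Observation 2.4** *If $\mathcal F$ is a core and $a\ne b$, then some $u\in U$ has $u(a)=1$ and $u(b)=0$. Hence each $a\in D$ is the unique maximizer of a sum of members of $U$.*

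Indeed, the map which sends $a$ to $b$ and fixes everything else breaks some fact. Replace each occurrence of $a$ in that fact by a variable.

We quote three results. The first is stated for predicates and for maximization. An $m$-ary *polymorphism* is an operation which, applied coordinatewise to any $m$ tuples satisfying a predicate of $\mathcal F$, gives another tuple satisfying it. It is *symmetric* if it is invariant under permutations of its arguments.

**Theorem 2.5 ([12, 17])** *Let $\mathcal F$ be a core. Suppose that no expressible binary function has $\{(a,b),(b,a)\}$, with $a\neq b$, as its set of maximizers. Then $\mathcal F$ is tractable and has symmetric polymorphisms of all arities.*

Write $\mathrm{mc}(H)$ for the size of a maximum cut in a graph $H$.

**Theorem 2.6 ([2])** *There are constants $\beta>0$ and $0<\theta\le 1/2$ such that, for graphs $H$ with $m$ edges and maximum degree three, it is NP-hard to distinguish $\mathrm{mc}(H)\ge(\beta+2\theta)m$ from $\mathrm{mc}(H)\le\beta m$.*

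The third result builds on a construction of Håstad [7].

**Theorem 2.7 ([1])** *For every $n$ there is an invertible $n\times n$ matrix with entries $\pm1$ whose inverse has an entry of absolute value at least $n^{n/2}2^{-O(n)}$.*

For the standard facts about polyhedra used below, see [16].

## 3 Hard constraints that are almost tractable

In this section the domain is $\{a,b\}\cup[n]$, and the only non-unary predicate is
$$f_0(x,y)=1\iff (x\ne a)\wedge(y\ne b).$$
On $\{a,b\}$ this is the predicate of Max Dicut. However, it becomes 2-monotone once each variable has been restricted to one value from $\{a,b\}$ and one from $[n]$. We choose unary predicates which can confine a variable to $\{a,b\}$, but only at enormous cost.

**Definition 3.1** Let $A$ be an invertible $n\times n$ matrix with entries $\pm1$, and let $S_i^{\pm}=\{j\in[n]: A_{ij}=\pm1\}$. The set $\mathcal F_A$ consists of $f_0$ and the indicator functions of $\{a\}\cup S$ and $\{b\}\cup S$, where $S$ ranges over the $2n$ sets $S_i^\pm$.

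**Lemma 3.2** Max CSP($\mathcal F_A$) *is NP-hard.*

**Proof.** Since $A$ is invertible, there are an integer vector $y$ and an integer $\lambda\ge1$ with $y^{T}A=-\lambda(1,\dots,1)$. For each $i$ with $y_i\neq0$, take the two unary predicates belonging to $S_i^{\operatorname{sign}y_i}$, each with weight $|y_i|$. Their total $u$ satisfies
$$u(a)=u(b)=\|y\|_1,\qquad u(j)=\sum_i\bigl(|y_i|+y_iA_{ij}\bigr)=\|y\|_1-\lambda\quad(j\in[n]).$$

Given a graph of maximum degree three, put $7u$ on each vertex and $f_0(x,y)+f_0(y,x)$ on each edge $xy$. Each vertex lies in at most six binary constraints, so optimal assignments use only $a$ and $b$. On these values an edge contributes 1 if its ends differ, and 0 otherwise. Thus the optimal assignments are the maximum cuts. ∎

**Lemma 3.3** *Suppose that $\|A\nu\|_\infty\le1/N$ for some probability vector $\nu$ and some $N\geq 1$. Then one minimum cut computation gives a $(1-1/N)$-approximation for* Max CSP($\mathcal F_A$)*. The result is optimal if the unary constraints on each variable have total weight less than $2N$.*

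**Proof.** Let $u_x$ be the weighted sum of the unary constraints on a variable $x$, and let $w_x$ be their total weight. Each unary predicate accepts exactly one of $a$ and $b$, so $w_x=u_x(a)+u_x(b)$. Write $\{a,b\}=\{s_x,t_x\}$ with $u_x(s_x)\le u_x(t_x)$, and let $j_x$ maximize $u_x$ over $[n]$. Every set $S_i^\pm$ has $\nu$-measure at least $(1-1/N)/2$. Hence
$$u_x(j_x)\ \ge\ \sum_j\nu_ju_x(j)\ \ge\ (1-1/N)\,w_x/2\ \ge\ (1-1/N)\,u_x(s_x).$$

Take an optimal assignment, and change the value of each $x$ to $j_x$ unless it is $t_x$. Every satisfied binary constraint remains satisfied. The unary contribution of $x$ keeps at least a fraction $1-1/N$ of its value. Its loss is an integer no larger than $w_x/(2N)$, so there is no loss if $w_x<2N$.

It therefore suffices to optimize with each $x$ restricted to $\{t_x,j_x\}$. Encode $t_x$ by 0 and $j_x$ by 1. Each binary constraint becomes a conjunction of at most two positive literals, and each unary constraint becomes a literal or a constant. The non-constant constraints are all 2-monotone, so the restricted problem is solved by one minimum cut [4, Theorem 4.4]. ∎

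**Theorem 3.4** *For every $d\ge3$ there are a number $N\ge d^{d/2}2^{-O(d)}$ and a set $\mathcal F$ on $d$ values, consisting of one binary predicate and at most $4(d-2)$ unary predicates, such that* Max CSP($\mathcal F$)

- *is NP-hard;*
- *has a polynomial-time $(1-1/N)$-approximation algorithm;*
- *is solvable exactly in polynomial time on instances of degree less than $N$.*

**Proof.** Let $n=d-2$, and take $A$ from Theorem 2.7. Let $w$ be a column of $A^{-1}$ containing the large entry, and put $N=\|w\|_1$. After changing the signs of some columns of $A$ and of the corresponding entries of $w$, we may assume $w\ge0$. Since $Aw$ is a standard basis vector, $N\geq1$ and $\nu=w/N$ satisfies $\|A\nu\|_\infty=1/N$. Apply Lemmas 3.2 and 3.3. ∎

The weighted and unweighted versions of Max CSP are usually treated as equivalent, as in [4]. A small variant of our construction shows that this depends on allowing repeated constraints.

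**Example 3.5** On $\{a,b,1,2\}$, take $f_0$ and the indicators of $\{a\}$, $\{b,1\}$ and $\{b,2\}$. With weights $2,1,1$, these indicators sum to a function maximized exactly on $\{a,b\}$. So the problem is NP-hard, as in Lemma 3.2.

Now suppose that all weights are 1 and no constraint is repeated. Then $u_x(a)\le1$, and $u_x(b)\ge1$ implies $\max\{u_x(1),u_x(2)\}\ge1$. Thus $u_x(j_x)\ge u_x(s_x)$ for every $x$, and the algorithm of Lemma 3.3 is exact.

## 4 Locally supermodular constraints

We now begin the proof that Theorem 3.4 is best possible. In this section $\mathcal F$ is a core.

**Definition 4.1** An *edge* of $\mathcal F$ is a two-element subset of $D$ which is the set of maximizers of a non-negative combination of members of $U$. We call $\mathcal F$ *locally supermodular* if its edges can be oriented so that
$$g(a,a')+g(b,b')\ \ge\ g(a,b')+g(b,a')\tag{1}$$
for every binary restriction $g$ and all oriented edges $(a,b)$ and $(a',b')$, equal or not.

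A graph of two-element optimal sets, and its relation to a polytope, is used in [17], where it is defined from all expressible unary functions. It is essential here that $U$ contains only 0–1 vectors. Criteria in terms of unary and binary restrictions were known in the presence of all fixed-value constraints [6] and on three values [8].

Our aim is to show that the local condition controls every expressible function. We first extract a partial order and a cone from it.

**Lemma 4.2** *If $\mathcal F$ is locally supermodular, then there are a partial order $\sqsubseteq$ on $D$ and a non-empty open convex cone $O\subseteq\mathbb R^D$ such that:*

1. *every binary restriction satisfies (1) whenever $a\sqsubseteq b$ and $a'\sqsubseteq b'$;*
2. *the closure $\overline O$ contains $U$;*
3. *the maximizers of every $u\in O$ form a chain.*

**Proof.** Let $h_0$ be the sum of the functions $g(\cdot,b')-g(\cdot,a')$, over all binary restrictions $g$ and oriented edges $(a',b')$. It lies in the linear span of $U$, and is non-decreasing along every oriented edge. If it is constant on an edge, then every inequality (1) involving that edge is an equality, so that edge may be reversed.

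By Observation 2.4, the span of $U$ contains injective functions arbitrarily close to $h_0$. We may therefore assume that one such function $h$ increases along every oriented edge. Let $\sqsubseteq$ be reachability along oriented edges. Summing (1) along two directed paths gives property 1.

For an incomparable pair $\{x,y\}$, let $Z_{xy}$ be the polyhedral cone of functions maximized at both $x$ and $y$. A vector $\sigma\in\mathbb R^D$ satisfies $\sigma\cdot u\le0$ for all $u\in Z_{xy}$ if and only if
$$\sum_z\sigma(z)=0\quad\text{and}\quad\sigma(z)\ge0\ \text{ for all }z\notin\{x,y\}.$$
Call such a vector an *exchange vector* for $\{x,y\}$. We construct one, $\sigma_{xy}$, for each incomparable pair.

Put $\varphi(z)=(u(z))_{u\in U}$. These are distinct 0–1 vectors, so they are the vertices of their convex hull $Q$. Let $\mu=(\varphi(x)+\varphi(y))/2$ and $u_*=\sum_{u\in U}u$. We take $\sigma_{xy}=\nu-(\mathbf 1_x+\mathbf 1_y)/2$, for a probability vector $\nu$ chosen as follows.

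*Case 1: some point of $Q$ other than $\mu$ dominates $\mu$ coordinatewise.* Write this point as $\sum_z\nu(z)\varphi(z)$. Then $\sigma_{xy}\cdot u\ge0$ for all $u\in U$, and $\sigma_{xy}\cdot u_*>0$.

*Case 2: there is no such point.* Then $\mu$ maximizes over $Q$ a linear functional with strictly positive coefficients. Let $S$ be the smallest face containing $\mu$. By perturbing that functional, we see that each face of $S$ is the exact set of maximizers of a functional with positive coefficients. So the geometric edges of $S$ are edges of $\mathcal F$.

Since $h$ is a linear functional of $\varphi$, every vertex of $S$ has an increasing edge path to the vertex $\varphi(v)$ at which $h$ is largest on $S$. Thus $x,y\sqsubseteq v$, and so $v\notin\{x,y\}$. Write $\mu=\sum_z\nu(z)\varphi(z)$, with $\nu$ positive exactly on the vertices of $S$. Then $\sigma_{xy}\cdot u=0$ for all $u\in U$. Also $\sigma_{xy}\cdot e^{th}>0$ for large $t$, because the term at $v$ dominates.

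Now let $O$ be the set of $u$ with $\sigma_{xy}\cdot u>0$ for all incomparable pairs. It contains $u_*+\varepsilon e^{th}$ when $t$ is large and then $\varepsilon>0$ is small. Its closure is therefore given by the corresponding weak inequalities, and contains $U$. It meets no $Z_{xy}$, which is property 3. ∎

Call an exchange vector for $\{x,y\}$ *simple* if it is negative at $x$ and $y$, and every other point in its support lies below both or above both. The next argument is modelled on the description of maximal lattice-free convex sets [14], in which each facet must touch an obstacle.

**Lemma 4.3** *The cone in Lemma 4.2 can be chosen so that $\overline O$ is defined by inequalities $\sigma\cdot u\ge0$ with $\sigma$ simple. Moreover, no function in $\overline O$ then has an incomparable pair as its exact set of maximizers.*

**Proof.** By Zorn's lemma, take $O$ maximal among the open convex cones with properties 2 and 3. For each incomparable pair, separating $O$ from $Z_{xy}$ gives an exchange vector $\sigma_{xy}$ which is positive on $O$. By maximality, these strict inequalities define $O$.

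By Observation 2.4, $O$ contains a function maximized only at $x$. If $\sigma_{xy}(y)\ge0$, then $\sigma_{xy}$ would be non-positive on this function. So $\sigma_{xy}(y)<0$, and likewise $\sigma_{xy}(x)<0$. It follows that $\sigma_{xy}$ is negative on any function maximized exactly at $x$ and $y$, which proves the last assertion. It also follows that the vectors for different pairs are not positive multiples of each other.

It remains to show that $\sigma=\sigma_{xy}$ is simple whenever it defines a facet of $\overline O$. Let
$$P=\{u:\ \sigma\cdot u\ge0,\ \text{ and }\ \sigma_{x'y'}\cdot u>0\text{ for all other incomparable pairs }\{x',y'\}\}.$$
This set contains $O$ and the relative interior of the facet.

Suppose that $P$ meets none of the cones $Z_{x'y'}$. For each of these cones, Motzkin's transposition theorem gives a vector which is non-positive on the cone and positive on $P$. These vectors define an open convex cone which contains $P$ and has properties 2 and 3. This contradicts maximality.

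Hence some $u\in P$ has two incomparable maximizers. Any such pair $\{x',y'\}$ satisfies $\sigma_{x'y'}\cdot u\le0$, so it must be $\{x,y\}$, and $\sigma\cdot u=0$. This equality implies that every point in the support of $\sigma$ maximizes $u$. Every such point other than $x$ and $y$ is therefore comparable with both. Since $x$ and $y$ are incomparable, it lies below both or above both. ∎

Fix such a cone. Let $\mathcal C$ be the class of functions $G:D^n\to\mathbb R$, for all $n$, with the following two properties:

- fixing all variables but one always gives a member of $\overline O$;
- fixing all variables but two always gives a function satisfying (1) for all $a\sqsubseteq b$ and $a'\sqsubseteq b'$.

This class contains the value function of every pinned instance. The next lemma is an analogue, without a lattice, of Topkis's theorem that maximization preserves supermodularity [18].

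**Lemma 4.4** *If $G\in\mathcal C$, then $M(\mathbf w)=\max_zG(\mathbf w,z)$ belongs to $\mathcal C$. Hence $\mathcal C$ contains every expressible function.*

**Proof.** For $u\in O$, let $\operatorname{top}(u)$ be the greatest element in its chain of maximizers. We claim that
$$u,u'\in O\ \text{ and }\ u'-u\text{ non-decreasing}\quad\Longrightarrow\quad\operatorname{top}(u)\sqsubseteq\operatorname{top}(u').\tag{2}$$
Let $Y_t$ be the set of maximizers of $u+t(u'-u)$, for $0\le t\le1$. It changes only finitely often. Just before $t$, the maximizers form a subset of $Y_t$. Just after $t$, they are the maximizers of $u'-u$ within $Y_t$, and these include the top of $Y_t$. So the top can only move upwards, which proves (2).

Write $c_{\mathbf w}=G(\mathbf w,\cdot)$. By adding to $G$ a small multiple of a member of $O$, applied to $z$, and taking a limit at the end, we may assume that every $c_{\mathbf w}$ lies in $O$.

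Each inequality required of $M$ is either a simple exchange inequality or an instance of (1). In both cases it has the form $\sum_{\mathbf w}\sigma(\mathbf w)M(\mathbf w)\ge0$, where:

- $\sigma$ sums to zero and is negative at exactly two points, $\mathbf x$ and $\mathbf y$;
- every other point of its support is below both or above both in the product order;
- $\sum_{\mathbf w}\sigma(\mathbf w)c_{\mathbf w}\ge0$ pointwise, because $G\in\mathcal C$.

Let $\zeta=\operatorname{top}(sc_{\mathbf x}+(1-s)c_{\mathbf y})$, with $s$ uniformly distributed on $[0,1]$. Suppose that $\sigma(\mathbf w)>0$. By (1), the functions $c_{\mathbf x}-c_{\mathbf w}$ and $c_{\mathbf y}-c_{\mathbf w}$ are both non-decreasing or both non-increasing. In either case, differentiating the maximum along a segment and using (2) gives
$$\begin{aligned}
M(\mathbf x)-M(\mathbf w)&=\int_0^1(c_{\mathbf x}-c_{\mathbf w})\bigl(\operatorname{top}(sc_{\mathbf x}+(1-s)c_{\mathbf w})\bigr)\,ds\\
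&\le\int_0^1(c_{\mathbf x}-c_{\mathbf w})\bigl(\operatorname{top}(sc_{\mathbf x}+(1-s)c_{\mathbf y})\bigr)\,ds
=\mathbb E\,[c_{\mathbf x}(\zeta)-c_{\mathbf w}(\zeta)].
\end{aligned}$$
The same holds with $\mathbf x$ and $\mathbf y$ exchanged.

Thus $L(\mathbf w)=M(\mathbf w)-\mathbb E\,c_{\mathbf w}(\zeta)$ is at least $\max\{L(\mathbf x),L(\mathbf y)\}$ wherever $\sigma$ is positive. Consequently both terms on the right of
$$\sum_{\mathbf w}\sigma(\mathbf w)M(\mathbf w)=\sum_{\mathbf w}\sigma(\mathbf w)L(\mathbf w)+\mathbb E\sum_{\mathbf w}\sigma(\mathbf w)c_{\mathbf w}(\zeta)$$
are non-negative. ∎

**Theorem 4.5** *Let $\mathcal F$ be a locally supermodular core. Then:*

1. *$\mathcal F$ is tractable;*
2. *the identity is its only endomorphism;*
3. *if $f\in\mathcal F$ and $f(\mathbf a)=0$, then there are two positions, possibly equal, such that $f$ vanishes on every tuple agreeing with $\mathbf a$ in these positions.*

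**Proof.** Suppose that an expressible function $G(x,y)$ is maximized exactly at $(a,b)$ and $(b,a)$, where $a\ne b$. Then $\max_yG(x,y)$ lies in $\overline O$ and is maximized exactly at $a$ and $b$. By Lemma 4.3, these elements are comparable. But then (1) makes $(a,a)$ a maximizer of $G$, a contradiction. So Theorem 2.5 applies, and gives part 1.

The endomorphisms of a core form a group, say $\{\pi_1,\dots,\pi_m\}$. If $s$ is a symmetric $m$-ary polymorphism, then $z\mapsto s(\pi_1z,\dots,\pi_mz)$ is an endomorphism which is constant on each orbit. Since it is injective, all orbits are singletons. This gives part 2.

For part 3, take a minimal set $J$ of positions such that $f$ vanishes on all tuples agreeing with $\mathbf a$ on $J$. Maximizing $f$ over the other positions gives a predicate $f'\in\mathcal C$. For $i\in J$, let $u\in\overline O$ be obtained from $f'$ by fixing all positions except $i$ as in $\mathbf a$. Then $u(a_i)=0$, and $\max u=1$ by minimality.

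Choose $v\in O$ maximized only at $a_i$, and take the least $t>0$ for which $a_i$ maximizes $u+tv$. This function lies in $O$ and has another maximizer $b_i$. Hence $b_i$ is comparable with $a_i$, and $u(b_i)=1$.

If $|J|\ge3$, then two of the changes $a_i\to b_i$ go in the same direction. By (1), making both changes gives $f'$ a value of at least 2, which is impossible. ∎

## 5 A small gadget for the remaining constraints

When the edges cannot be oriented, the obstruction is a cycle of conflicting signs. Such cycles are familiar from earlier classifications [11, 13]. Here they give a gadget whose weight is controlled by determinants of order less than $d$.

**Lemma 5.1** *Let $\mathcal F$ be a core on at most $d$ values which is not locally supermodular. Then there are a pinned instance $\mathcal I$ with distinguished variables $x,y$, distinct values $a,b$, and an integer $B\ge0$, such that:*

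1. *$\mathcal I$ has at most $2d^3$ weighted constraints, of total weight $O(d^5)\,d^{d/2}$;*
2. *every assignment has value at most $B+1$ if exactly one of $x,y$ takes the value $a$, and at most $B$ otherwise;*
3. *this bound is attained for each of the four choices of $x,y\in\{a,b\}$.*

**Proof.** For an edge $e=\{z,z'\}$, the system
$$\lambda\ge0,\qquad\sum_{u\in U}\lambda_u\bigl(u(z)-u(z')\bigr)=0,\qquad\sum_{u\in U}\lambda_u\bigl(u(z)-u(c)\bigr)\ge1\quad(c\notin e)$$
is feasible. At a vertex of this polyhedron, the non-zero coordinates solve a non-singular system of order at most $d-1$, with all coefficients and right-hand sides in $\{0,\pm1\}$. Multiply by the absolute value of its determinant. By Cramer's rule and Hadamard's inequality, we obtain a function $u_e$, maximized exactly on $e$, which is a sum of at most $d-1$ members of $U$ with integer weights at most $d^{d/2}$.

Identify each edge with $\{0,1\}$ arbitrarily. On a product of two edges, a binary restriction has the form
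$$\Delta XX'+\alpha X+\alpha'X'+\text{const},$$
with integers $|\Delta|\le2$ and $|\alpha|,|\alpha'|\le1$. If $\Delta>0$, then (1) requires the two edges to be oriented in the same direction. If $\Delta<0$, it requires opposite directions.

These requirements are equations modulo 2, and by assumption they are inconsistent. So there is a cycle of edges $e_0,e_1,\dots,e_\ell=e_0$, with $1\le\ell\le d^2/2$, and restrictions $g_i$ having coefficients $\Delta_i\ne0$ on $e_{i-1}\times e_i$, of which an odd number are negative.

Take distinct variables $x=x_0,x_1,\dots,x_\ell=y$, and suppose for the moment that $x_i\in e_i$, with code $X_i$. Give $g_i(x_{i-1},x_i)$ weight $2/|\Delta_i|$. By Observation 2.4, both $X_i$ and $1-X_i$ are available as unary restrictions. Adding at most two such restrictions, each of weight at most 3, turns this term into a constant plus the indicator of

- $X_{i-1}=X_i$, if $\Delta_i>0$;
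- $X_{i-1}\ne X_i$, if $\Delta_i<0$.

All $\ell$ conditions can be met if $X_0\ne X_\ell$. Otherwise the best possible number is $\ell-1$.

The weight used so far is at most $8\ell$. Add $(8\ell+1)u_{e_i}(x_i)$ for each $i=0,\dots,\ell$. Any assignment with some $x_i\notin e_i$ is now worse than every assignment with all $x_i\in e_i$. This proves parts 2 and 3, with $\{a,b\}=e_0$. There are at most $3\ell+(\ell+1)(d-1)\le2d^3$ constraints, and their total weight is as stated. ∎

**Remark 5.2** Suppose that $\mathcal F$ contains the indicator of every single value, as it does in both hardness theorems of [4]. Then $u_e$ can be a sum of two indicators, so $\mathcal I$ has weight $W=O(d^4)$. Each constant can be replaced by a new variable carrying the appropriate indicator with weight $W+1$. By Theorem 2.6, these hard cases have gap $\Omega(d^{-5})$. So the behaviour in Theorem 3.4 cannot occur among them.

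## 6 Removing the constants

The usual way to simulate constants in a core is to introduce a variable for each value, and to impose enough facts to force these variables to describe an endomorphism. With unrestricted arities, the direct bound on the number of facts needed is $d^d$, which is too large for our purpose. We instead use maps which preserve each fact with high probability. These are the unary case of the approximate polymorphisms of [3].

**Definition 6.1** An *$\varepsilon$-homomorphism* is a random map which breaks each fact with probability at most $\varepsilon$. An *$\varepsilon$-endomorphism* is defined in the same way.

Conditioning on an event of probability at least $1/2$ at most doubles $\varepsilon$. Any single map which occurs with probability greater than $\varepsilon$ is a homomorphism.

**Lemma 6.2** *Let $h$ be an $\varepsilon$-homomorphism into a locally supermodular core, where both domains have at most $d$ elements. Then $h$ is a homomorphism with probability at least $1-d^4\varepsilon$.*

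**Proof.** Call an event of the form "$h(a)=b$ and $h(a')=b'$" *rare* if it has probability at most $\varepsilon$. If an outcome of $h$ breaks a fact, then by Theorem 4.5(3) it belongs to an event of this form on which that fact is always broken. This event is rare. The union of all rare events has probability at most $d^4\varepsilon$. ∎

From now on, $\mathcal F$ is an arbitrary finite set of predicates on $d\ge2$ values. With $\theta$ as in Theorem 2.6, put
$$C=32/\theta,\qquad\eta=2^{-d-2}d^{-4},\qquad R=d^2/\eta+2d^3,\qquad\varepsilon_k=\frac{\theta}{4R}\,C^{-k}.$$
Let $k\geq1$ be least such that $\mathcal F$ has an $\varepsilon_k$-endomorphism which always takes at most $k$ values. The identity shows that $k\le d$. Write $\varepsilon=\varepsilon_k$, and note that $1/\varepsilon=2^{O(d)}$.

If $k=1$, then some constant map occurs with probability at least $1/d>\varepsilon$. It is an endomorphism, so $\mathcal F$ is tractable. We therefore assume $k\ge2$.

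**Definition 6.3** A $k$-element set $X\subseteq D$ is *robust* if there is a list of $\lceil d^2/\varepsilon\rceil$ facts with entries in $X$, repetitions allowed, such that every non-injective map $X\to D$ breaks at least a fraction $C\varepsilon/4$ of the list.

**Lemma 6.4** *There is a $2\varepsilon$-endomorphism $g$ of $\mathcal F$ whose image is always a robust set.*

**Proof.** By the minimality of $k$ and the minimax theorem, there is a probability distribution $\Pi$ on facts such that every map with fewer than $k$ values breaks facts of total probability greater than $\varepsilon_{k-1}=C\varepsilon$.

Take an $\varepsilon$-endomorphism with at most $k$ values. By Markov's inequality, with probability at least $1/2$ the facts it breaks have $\Pi$-measure at most $2\varepsilon$. Let $g$ be obtained by conditioning on this event.

Fix an outcome $\gamma$ of $g$, with image $X$. Since $C>2$, we have $|X|=k$. Draw a fact from $\Pi$, conditioned on not being broken by $\gamma$, and apply $\gamma$ to it. This gives a random fact with entries in $X$. If $p:X\to D$ is non-injective, then $p\gamma$ has fewer than $k$ values. So $p$ breaks this random fact with probability at least $(C-2)\varepsilon\ge C\varepsilon/2$.

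Take $\lceil d^2/\varepsilon\rceil$ independent samples. By the Chernoff bound, a given $p$ breaks less than a fraction $C\varepsilon/4$ of them with probability at most $e^{-Cd^2/16}<d^{-d}$. A union bound shows that $X$ is robust. ∎

We next define the predicates to which Lemma 5.1 will be applied. A *frame* is an injection $q:[k]\to D$ with robust image. For $f\in\mathcal F$ and a tuple $\mathbf a$ over $[k]$, a map $q:[k]\to D$ *accepts* $(f,\mathbf a)$ if $f(q(\mathbf a))=1$, and *rejects* it otherwise.

Start with the set $\mathcal M$ of all frames and an empty list $\Theta$. While some pair $(f,\mathbf a)$ is accepted by a fraction of $\mathcal M$ strictly between $0$ and $1-\eta$, add that pair to $\Theta$ and discard the frames which reject it. There are at most $d^d$ frames, so the process stops with $|\Theta|\le d^2/\eta$. At that point $\mathcal M$ is non-empty, and consists of all frames accepting every pair in $\Theta$.

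Define $\mathcal F^*$ on $[k]$ by setting $f^*(\mathbf a)=1$ if some member of $\mathcal M$ accepts $(f,\mathbf a)$. By construction:

**(P1)** a uniformly random $q\in\mathcal M$ is an $\eta$-homomorphism from $\mathcal F^*$ to $\mathcal F$;

**(P2)** for each $q\in\mathcal M$, the map $q^{-1}$ is a homomorphism from $\mathcal F$, restricted to the image of $q$, to $\mathcal F^*$.

Let $\rho$ be a retraction of $\mathcal F^*$ onto its core $\mathcal T$, and let $T\subseteq[k]$ be the domain of $\mathcal T$.

**Lemma 6.5** *If $\mathcal T$ is locally supermodular, then $\mathcal F$ is tractable.*

**Proof.** By Theorem 4.5(1), it suffices to find homomorphisms in both directions between $\mathcal F$ and $\mathcal T$.

Fix $q_1\in\mathcal M$, and take $g$ from Lemma 6.4. The image of $q_1$ is robust, so by Markov's inequality $gq_1$ is non-injective with probability at most $8/C$. It rejects some pair in $\Theta$ with probability at most $2\varepsilon|\Theta|$. These two bounds sum to less than $1/2$.

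If neither event occurs, then $gq_1$ has the same image as $g$ and belongs to $\mathcal M$. Conditioned on this, (P2) shows that $\rho\,(gq_1)^{-1}g$ is a $4\varepsilon$-homomorphism from $\mathcal F$ to $\mathcal T$. Since $4\varepsilon d^4<1$, Lemma 6.2 provides a homomorphism $h:\mathcal F\to\mathcal T$.

For the other direction, choose $q\in\mathcal M$ uniformly. By (P1), $hq|_T$ is an $\eta$-endomorphism of $\mathcal T$. By Lemma 6.2 and Theorem 4.5(2), it is the identity with probability at least $1/2$.

Whenever it is the identity, $q|_T$ is determined by the set $q(T)$, since it is the inverse of $h$ on that set. There are at most $2^d$ such sets. So some single map $q|_T$ occurs with probability at least $2^{-d-1}>\eta$, and is a homomorphism from $\mathcal T$ to $\mathcal F$. ∎

We can now prove the converse to Theorem 3.4.

**Theorem 6.6** *There is an absolute constant $c$ with the following property. Let $\mathcal F$ be any finite set of predicates on $d\ge2$ values, and let $N=c^d d^{d/2}$. Either $\mathcal F$ is tractable, or* Max CSP($\mathcal F$) *is NP-hard to approximate within $1-1/N$, even on instances of degree at most $N$.*

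**Proof.** We may assume that $k\ge2$ and, by Lemma 6.5, that $\mathcal T$ is not locally supermodular. Apply Lemma 5.1 to $\mathcal T$, obtaining $\mathcal I$, $a$, $b$ and $B$. Let $W$ be the total weight of $\mathcal I$.

For $z\in[k]$, put $s(z)=1$ if $\rho(z)=a$, and $s(z)=0$ otherwise. The retraction fixes all constants in $\mathcal I$. So even when $\mathcal I$ is read over $\mathcal F^*$, every assignment has value at most
$$B+|s(x)-s(y)|.\tag{3}$$

The four assignments in Lemma 5.1(3) use at most $8d^3<1/\eta$ facts of $\mathcal F^*$. By (P1), some $q_0\in\mathcal M$ accepts all of them.

Take the list witnessing that the image of $q_0$ is robust, and apply $q_0^{-1}$ to its tuples. This gives a list $\Sigma$ of pairs $(f,\mathbf a)$ over $[k]$. The frame $q_0$ accepts them all, while every non-injective map $[k]\to D$ rejects at least a fraction $C\varepsilon/4$ of them.

*Construction.* Let $H$ be a graph with $m$ edges and maximum degree three. For each vertex $v$, introduce a variable $x_v$ and a $k$-tuple of variables $p_v$. For a tuple $\mathbf a$ over $[k]$, write $p_v(\mathbf a)$ for the corresponding tuple of variables. For each edge $vw$, with its ends in either order, introduce a *block* with three parts:

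(i) a copy of $\mathcal I$ using the predicates of $\mathcal F$, with $x=x_v$, $y=x_w$, new auxiliary variables, and each constant $j$ replaced by $p_v(j)$;

(ii) the constraints $f(p_v(\mathbf a))$, for $(f,\mathbf a)\in\Theta$;

(iii) the constraints $f(p(\mathbf a))$, for $(f,\mathbf a)\in\Sigma$ and each of the $2^k$ *hybrids* $p$, obtained by choosing $p(j)\in\{p_v(j),p_w(j)\}$ for every $j$.

Each constraint in (ii) and (iii) has weight $W+1$. Let $K$ be their total weight in one block. The weight of a whole block is then
$$N_0=K+W=2^{O(d)}d^{d/2},$$
and every variable has degree at most $3N_0$. We claim that
$$\mathrm{mc}(H)\ \le\ \mathrm{OPT}-(K+B)m\ \le\ \mathrm{mc}(H)+\theta m.\tag{4}$$

*Lower bound.* Assign $q_0$ to every $p_v$. Assign $q_0(a)$ or $q_0(b)$ to $x_v$, according to a maximum cut. Complete each block using the image under $q_0$ of the appropriate assignment from Lemma 5.1(3). Every block has value at least $K+B$, and the blocks of cut edges have value at least $K+B+1$.

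*Upper bound.* Fix an assignment, and use the names of the variables for their values. Call a block *profitable* if its value exceeds $K+B$. A profitable block satisfies all of (ii) and (iii), since otherwise its value is less than $K$.

Apply the random map $g$ of Lemma 6.4 to the whole assignment. If $gp_v$ is injective, then it is a bijection onto the image of $g$, and we put
$$s_v=s\bigl((gp_v)^{-1}g(x_v)\bigr).$$
Otherwise put $s_v=0$. This defines a random cut of $H$.

Consider a profitable block $vw$. Unless $gp_v$ and $gp_w$ are equal and injective, at least half of their $2^k$ hybrids are non-injective. This is clear if they are equal. If they differ at $j$, pair each hybrid with the one obtained by switching the choice at $j$. Two maps from $[k]$ into the same $k$-element set which differ in exactly one position cannot both be injective.

In that event, $g$ breaks at least a fraction $C\varepsilon/8$ of the constraints in (iii). The expected fraction broken is at most $2\varepsilon$, so the event has probability at most $16/C=\theta/2$. Also, the probability that $g$ breaks some satisfied constraint in (i) or (ii) is at most $2\varepsilon R\le\theta/2$.

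With probability at least $1-\theta>0$, neither of these things happens. Then $q=gp_v=gp_w$ is a frame accepting all of $\Theta$, so it belongs to $\mathcal M$. The map $q^{-1}g$ sends each $p_v(j)$ to $j$. By (P2), it turns the assignment to part (i) into an assignment to $\mathcal I$ over $\mathcal F^*$ of at least the same value. By (3), part (i) therefore has value exactly $B+1$, and $s_v\ne s_w$.

So each profitable block has value exactly $K+B+1$, and its edge is cut with probability at least $1-\theta$. The number of profitable blocks is thus at most $\mathrm{mc}(H)+\theta m$. This proves (4).

By (4), the two cases of Theorem 2.6 give optima separated by at least $\theta m$. The total weight is $N_0m$, so an approximation ratio better than $1-\theta/N_0$ would distinguish them. It remains to choose $c$ so that $N>\max\{3N_0,\,N_0/\theta\}$ for all $d\geq2$. ∎

Theorems 3.4 and 6.6 together answer Problem 1.

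**Corollary 6.7** *Assume $\mathbf P\ne\mathbf{NP}$. Let $\gamma(d)$ be the infimum of the numbers $\gamma$ for which some NP-hard problem* Max CSP($\mathcal F$) *on $d$ values has a polynomial-time $(1-\gamma)$-approximation algorithm. Let $\Delta(d)$ be the least integer such that every NP-hard problem* Max CSP($\mathcal F$) *on $d$ values remains NP-hard on instances of degree at most $\Delta(d)$. Then*
$$\log\frac1{\gamma(d)}=\frac d2\log d\pm O(d)\qquad\text{and}\qquad\log\Delta(d)=\frac d2\log d\pm O(d).$$
*The same estimates hold if only predicates of arity at most two are allowed.*

## 7 Conclusion

The minimum cut algorithm of [4] comes as close to solving an NP-hard case of Max CSP as any polynomial-time algorithm can, up to a factor $2^{O(d)}$ in the error, unless $\mathbf P=\mathbf{NP}$. In particular, the dichotomy cannot be strengthened to give an inverse polynomial gap, or hardness at polynomial degree, for all sets of predicates.

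The proof also shows how much of the supermodularity conjecture of [4] survives. A tractable core need not be supermodular on a lattice. But a core is tractable as soon as its binary restrictions are supermodular on the edges of Definition 4.1. When this fails, all but a factor $2^{O(d)}$ of the cost of our reduction is spent on confining variables to those edges.

That remaining factor comes partly from the simulation of constants, and partly from the difference between Theorem 2.7 and Hadamard's bound.

**Problem 2** *Does $\bigl(d^{d/2}\gamma(d)\bigr)^{1/d}$ converge? If so, is its limit unchanged when only predicates of arity at most two are allowed?*

Example 3.5 raises a different question, since it shows that the boundary of tractability moves when repetitions are forbidden.

**Problem 3** *Classify the complexity of* Max CSP($\mathcal F$) *for unweighted instances in which no constraint is repeated.*
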